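\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\fn}[1]{\|#1\|_F}
\newcommand{\pn}[2]{\|#1\|_{\langle #2\rangle}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\title{Sublinear Time Relative-Error Low-Rank Approximation\\ of Multilevel Toeplitz Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

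\begin{abstract}
We give a low-rank approximation algorithm for positive semidefinite (PSD) multilevel Toeplitz matrices whose running time is polynomial in the number of levels. Let $T\in\R^{N\times N}$ be such a matrix, on a grid of any dimension with all but $O(1)$ of its side lengths equal to powers of two. From entries of $T+E$, where $E$ is arbitrary, the algorithm computes in $\poly(k,\log N,1/\eps)$ time a description of a PSD matrix $\wt T$ of rank at most $k$ with
\[
\fn{T-\wt T}\le(1+\eps)\fn{T-T_k}+4\fn{E}.
\]
Here $T_k$ is a best rank-$k$ approximation of $T$. The description refers to a few columns of the input. For any fixed number of levels, with arbitrary side lengths, it can be made self-contained.

Musco and Sheth treated one level and obtained rank $\poly(k,\log(N/\delta))$, a constant approximation factor, and an additive error $\delta\fn{T}$. Their output is also Toeplitz, which is incompatible with our guarantee. We deduce that their theorem, Toeplitz output included, holds for every fixed number of levels.

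Our main algorithm recovers no frequencies and instead compresses $T$ one index bit at a time. Its analysis rests on a dimension-free hypercontractive inequality for PSD multilevel Toeplitz matrices.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $[d]=\{0,\dots,d-1\}$, and let $\mathcal G=[d_1]\times\dots\times[d_n]$ be a grid with sides $d_i\ge2$ and $N=\prod_i d_i$ points. A matrix $T\in\R^{\mathcal G\times\mathcal G}$ is \emph{$n$-level Toeplitz} if $T(x,y)=f(x-y)$ for some function $f$, which we call its symbol. Ordinary Toeplitz matrices have $n=1$. The covariance matrix of a stationary random field on $\mathcal G$ is PSD and $n$-level Toeplitz, as is the matrix of any shift-invariant positive definite kernel on $\mathcal G$. Images and spatial data lead to $n=2$ or $3$, while kernels on discrete feature spaces lead to large $n$.

Algorithms that read the whole symbol, including those based on the fast Fourier transform, take time at least $N\ge2^n$. We ask when a near-optimal low-rank approximation can be found in time polynomial in $\log N$.

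\subsection{Sublinear algorithms for one level.}

Let $T_k$ denote a best rank-$k$ approximation of $T$ in the Frobenius norm. For PSD $T$ with $n=1$, Kapralov, Lawrence, Makarov, Musco and Sheth \cite{KLMMS} find a Toeplitz matrix of rank $\tilde O(k\log(1/\delta)/\eps)$ with error $(1+\eps)\fn{T-T_k}+\delta\fn T$. They use few queries but exponential time. They ask whether rank $k$ can be achieved with sublinear query complexity if the output need not be Toeplitz.

The closest work to ours is by Musco and Sheth \cite[Theorem 1]{MS}, again for PSD $T$ with $n=1$. Given entries of $T+E$, their algorithm runs in $\poly(k,\log(N/\delta))$ time. It returns a symmetric Toeplitz $\wt T$ of rank $\poly(k,\log(N/\delta))$ such that, with probability $0.9$,
\begin{equation}\label{eq:MS}
\fn{T-\wt T}\le C\max\{\fn E,\fn{T-T_k}\}+\delta\fn T
\end{equation}
for a constant $C$. Kapralov, Musco and Sheth \cite{KMS} later gave a robust sublinear time algorithm for one-level PSD Hankel matrices, also with an additive error. We know of no published algorithm with a comparable guarantee for more than one level.

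\subsection{Our contributions.}

Our main result extends \eqref{eq:MS} to many levels at polynomial cost. It also lowers the rank to $k$, lowers the factor on $\fn{T-T_k}$ to $1+\eps$, and removes the additive term. Let $n_0$ be the number of sides $d_i$ that are not powers of two. Running times count exact arithmetic operations, and a singular value decomposition of an $r\times r$ matrix is charged $\poly(r)$.

\begin{theorem}[Robust Relative-Error Multilevel Toeplitz Approximation]\label{thm:main}
Let $T\in\R^{N\times N}$ be PSD and $n$-level Toeplitz, let $E\in\R^{N\times N}$ be arbitrary, and let $k\ge1$ and $\eps\in(0,1)$. There is an algorithm that queries entries of $T+E$, runs in time $t=\poly(k,\log N,1/\eps,2^{n_0})$, and outputs a description of a matrix $X\in\R^{N\times k}$ such that, with probability at least $0.9$,
\begin{equation}\label{eq:main}
\fn{T-XX^T}\le(1+\eps)\fn{T-T_k}+4\fn E .
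\end{equation}
The description lists at most $t$ column indices. Any row $x$ of $X$ can be computed in time $t$ from the description and the entries of row $x$ of $T+E$ in those columns.
\end{theorem}

The polynomial does not depend on $n$. Its degree is large, and we have not optimized it. The queries are adaptive, and the algorithm needs no estimate of $\fn E$ or of the spectrum of $T$. Describing the output through sampled parts of the input follows Frieze, Kannan and Vempala \cite{FKV}. For a fixed number of levels, and in particular in the setting of \cite{MS}, we can dispense with this.

\begin{theorem}[Self-Contained Output]\label{thm:explicit}
In the setting of Theorem \ref{thm:main}, guarantee \eqref{eq:main} can be achieved with probability at least $0.9$ in time $\poly(k,1/\eps)\cdot(\log_2 2N)^{O(n)}$ by a description that needs no further queries. Any row of $X$ can be computed from it within the same time bound.
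\end{theorem}

For $n=1$ this answers the question of \cite{KLMMS}. The matrix $XX^T$ cannot be required to be Toeplitz: for small $\eps$, no rank-one Toeplitz matrix satisfies \eqref{eq:main} on the $3\times3$ example of \cite[Figure 1]{KLMMS}. If a Toeplitz output is wanted, Theorem \ref{thm:explicit} gives the guarantee of \cite{MS} for every fixed $n$.

\begin{theorem}[Toeplitz Output]\label{thm:structured}
Fix $n$, let $T,E,k$ be as in Theorem \ref{thm:main}, and let $\delta\in(0,1)$. In $\poly(k,\log(N/\delta))$ time one can compute a formula for the symbol of a real symmetric $n$-level Toeplitz matrix $\wt T$ of rank $\poly(k,\log(N/\delta))$ that satisfies \eqref{eq:MS} with probability at least $0.9$. Here $C$ and the polynomials depend on $n$.
\end{theorem}

The following inequality is what makes the running time in Theorem \ref{thm:main} polynomial in $n$.

\begin{theorem}[Hypercontractivity]\label{thm:hyper}
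Let $T$ be PSD and $n$-level Toeplitz, with all sides powers of two. If $g\in\R^N$ satisfies $gg^T\preceq T$, then
\[
N\Big(\frac1N\sum_x|g(x)|^{9/4}\Big)^{8/9}\le\fn T .
\]
\end{theorem}

For example, a unit eigenvector with eigenvalue $\lambda>0$ has squared norm at most $\rho^{1/9}\fn T/\lambda$ on any set of $\rho N$ indices, however many levels there are.

\section{Technical overview}

Write $A=T+E$ and $\eta=\fn{T-T_k}+\fn E$. In this section we assume that all sides are powers of two.

\subsection{From Frequencies to Index Bits.}

The algorithm of \cite{MS} locates heavy frequencies up to a polynomial number of grid spacings and regresses onto all nearby frequencies. In $n$ dimensions such a neighborhood has exponential size. We therefore use a different structure.

Writing every coordinate in binary turns $T$ into an $m$-level Toeplitz matrix on $\{0,1\}^m$, where $m=\log_2N$. Reshape it so that the first $j$ bits of the row index form the row and all other bits form the column. We show that this matrix is within $O(k\eta)$ of rank $k^2$. This suggests a sweep over $j=1,\dots,m$ that maintains a $k^2$-dimensional space of functions of the first $j$ bits. Each new bit doubles the dimension, and a sampled singular value decomposition reduces it again. The known space tells us how to sample the first $j$ bits. The difficulty is to sample the bits not yet processed.

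\subsection{Finding the Mass of the Matrix.}

\noindent\textbf{The role of positivity.}
Let $\bar x$ be the complement of $x\in\{0,1\}^m$. The matrix $e_xe_{\bar x}^T+e_{\bar x}e_x^T$ is symmetric, $m$-level Toeplitz, and of rank two. A self-contained approximation with finite relative error must reproduce it, and locating its nonzero entries takes $\Omega(N)$ queries. Theorem \ref{thm:hyper} excludes such concentration for PSD matrices. It also applies after compressing the first $j$ bits on both sides against the same vector, since this preserves positivity and Toeplitz structure.

\smallskip
\noindent\textbf{The first sweep.}
Write $T_k=\Phi\Phi^T$. By Theorem \ref{thm:hyper}, sampling the unprocessed bits uniformly suffices to approximate $\Phi$ to squared error $\poly(k,m)\,\eta$. The resulting error on $T$ may be of order $\sqrt{\eta\|T\|_2}$, which is too large. However, we obtain a distribution suited to sampling the leading eigenvectors.

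\smallskip
\noindent\textbf{The second sweep.}
Exchanging the trailing bits of the row and column indices, and complementing them, leaves $T$ unchanged. This symmetry turns our distribution on columns into one on the trailing bits of rows. Sweeping again gives a self-contained approximation $B$ with error $\poly(k,m)\,\eta$.

\subsection{From Coarse Error to Relative Error.}

The same symmetry shows that every vector $(T-B)v$ is well spread with respect to a known distribution. The missing parts of the leading eigenvectors are therefore nearly spanned by a few sampled columns of $A-B$. Noise could place huge entries in rows of these columns that we never examine. We set unusually large rows to zero, which costs little because the signal is spread out. A rank-constrained regression then proves Theorem \ref{thm:main}. For Theorem \ref{thm:explicit}, a third sweep replaces the sampled columns. For Theorem \ref{thm:structured}, we read off heavy frequencies from the self-contained output.

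\subsection{Other related work.}

General PSD matrices admit relative-error approximation with a number of queries nearly linear in $N$ \cite{MW,BCW}. Robust off-grid Fourier recovery without a frequency gap was developed in one dimension in \cite{CKPS}, with recent improvements in \cite{CCSW}. The algorithm of \cite{JLS} handles constant dimension under a gap assumption.

Several of our tools are borrowed. The sweep is a sampled form of the tensor-train SVD \cite{Ose}, applied to binary digits as in \cite{Kho}. It is related to cross approximation \cite{OT}, for which the noise bounds of \cite{Qin} depend on the conditioning of the chosen submatrices. Our third sweep resembles the improper learner for matrix product states in \cite{BBK}. Claim \ref{clm:unfold} is a robust form of a rank inequality of \cite{CHLW}, proved with the maximal-volume principle \cite{GT}. The sampling and regression estimates are variants of standard ones \cite{Woo}, and refining a coarse fit on its residual also appears in \cite{KLMMS}. Theorem \ref{thm:hyper} follows Bonami's scheme of tensorizing a two-point inequality \cite{Bon}. Theorem \ref{thm:structured} uses the bucketing and Taylor expansion of \cite{KLMMS} and the tree search of \cite{KM}.

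\section{Notation and preliminaries}

\subsection{General and linear algebraic notation.}

For a matrix $M$, we write $M_x$ for row $x$, $M^+$ for the pseudoinverse, and $\|M\|_2$ and $\|M\|_*$ for the spectral and nuclear norms. Matrix inner products are Frobenius inner products. Throughout,
\[
A=T+E,\qquad \OPT=\fn{T-T_k},\qquad \eta=\OPT+\fn E .
\]
Our procedures have a sample size $s$, and we set $\gamma=s^{-1/18}$. The notation $a\lesssim b$ means $a\le\poly(k,m)\,b$ for a fixed polynomial that \emph{does not depend on $s$}. Thus a sufficiently large polynomial $s$ brings any quantity $\lesssim\gamma$ below a prescribed inverse polynomial. We always choose $s$ in this way.

Each random estimate below is obtained by applying Markov's inequality to an expectation, conditioned on the samples drawn earlier. There are $O(m)$ applications in all. We lose a factor $O(m)$ in each, which $\lesssim$ absorbs, so that all hold together with probability $0.9$. We work on this event.

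\subsection{Unfoldings and tensor trains.}

At \emph{cut} $j$ we write $x\in\{0,1\}^m$ as $(a,b)$, with prefix $a\in\{0,1\}^j$ and suffix $b\in\{0,1\}^{m-j}$. Let $M$ have rows indexed by $\{0,1\}^m$. Its \emph{unfolding} $M^{(j)}$ has entry $M((a,b),y)$ in row $a$ and column $(b,y)$. For $\alpha\in\R^{\{0,1\}^j}$, put
\[
M[\alpha]=(\alpha\otimes I)^TM,\qquad T[\alpha,\alpha]=(\alpha\otimes I)^TT(\alpha\otimes I).
\]
Thus $M[\alpha]$ is a reshaping of $\alpha^TM^{(j)}$. If $T$ is PSD and Toeplitz on $\{0,1\}^m$, then $T[\alpha,\alpha]$ is PSD and Toeplitz on $\{0,1\}^{m-j}$. Since $\bar b'-\bar b=b-b'$, we also have the exchange identity
\begin{equation}\label{eq:swap}
T((a,b),(a',b'))=T((a,\bar b'),(a',\bar b)).
\end{equation}

We call $M$ a \emph{tensor train of width $w$} if $M_x=Z_1(x_1)\cdots Z_m(x_m)$, where the factors have at most $w$ rows and columns. A product of entries of two tensor trains can be summed over any subcube in $\poly(w,m)$ time, by summing out one bit at a time. The same holds for functions of a pair $(x,y)$, with $(x_j,y_j)$ as the $j$th digit.

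All our distributions have full support. A distribution on a cube is \emph{tractable} if the probability of any subcube can be computed in polynomial time. It can then be evaluated, and sampled bit by bit. Marginals, products, complementation of bits, and mixtures of polynomially many terms preserve tractability.

\subsection{Row sampling.}

\begin{definition}[Spread norm]
For a distribution $p$ on the rows of $M$, let
\[
\pn Mp=\Big(\Ex_{x\sim p}\big(\|M_x\|_2/\sqrt{p(x)}\big)^{9/4}\Big)^{4/9}.
\]
\end{definition}

This is a norm. It is at least $\fn M$ and at most the sum of the spread norms of the columns. Theorem \ref{thm:hyper} says that $\pn g\unif^2\le\fn T$. We use the following facts, of which the last two are H\"older's and Jensen's inequalities.
\begin{itemize}
\item[(N1)] $\pn{MZ}p\le\pn Mp\|Z\|_2$. If $p\ge p'/c$, then $\pn Mp\le c^{1/18}\pn M{p'}$.
\item[(N2)] $\pn{\alpha\otimes h}{p\times p'}=\pn\alpha p\pn h{p'}$.
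\item[(N3)] The rows of $M$ in a set $\mathcal B$ have Frobenius norm at most $p(\mathcal B)^{1/18}\pn Mp$.
\item[(N4)] If $p^\flat$ is the suffix marginal of $p$ and $h(b)^2=\sum_a\|M_{(a,b)}\|_2^2$, then $\pn h{p^\flat}\le\pn Mp$.
\end{itemize}
We write $S\sim p$ for a matrix with $s$ independent rows $e_x^T/\sqrt{s\,p(x)}$, where $x\sim p$.

\begin{lemma}[Sampling]\label{lem:sample}
Let $S\sim p$ be independent of the other matrices below.
\begin{enumerate}
\item[(a)] $\Ex\fn{SM}^2=\fn M^2$ and $\Ex\fn{M^T(S^TS-I)M'}\le3\gamma\pn Mp\fn{M'}$.
\item[(b)] Let $P$ have orthonormal columns and $\pn Pp\lesssim1$, and let $K=(SP)^+S$. Then $\|(SP)^TSP-I\|_2\lesssim\gamma$, $\|(SP)^+\|_2\le2$, $KP=I$, and
\[
\fn{(K-P^T)M}\lesssim\gamma\fn{(I-PP^T)M}.
\]
\item[(c)] Let $G_\alpha$ have at most $k$ columns and depend linearly on $\alpha$, which ranges over a Euclidean space of dimension $\lesssim1$. Let $\rho\ge0$, and suppose that $\pn{G_\alpha}p^2\lesssim\fn{G_\alpha}^2+\rho$ for all unit $\alpha$. Then, simultaneously for all unit $\alpha$,
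\[
\fn{(SG_\alpha)^TSG_\alpha-G_\alpha^TG_\alpha}\lesssim\gamma(\fn{G_\alpha}^2+\rho).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first identity is immediate. Scale so that $\pn Mp=1$. Write $M=M_1+M_2$, where $M_1$ keeps the rows with $\|M_x\|_2\le s^{4/9}\sqrt{p(x)}$. A variance computation gives
\[
\Ex\fn{M_1^T(S^TS-I)M'}^2\le\frac1s\sum_x\frac{\|(M_1)_x\|_2^2\|M'_x\|_2^2}{p(x)}\le\gamma^2\fn{M'}^2 .
\]
Also $\fn{M_2}^2\le(s^{4/9})^{-1/4}=\gamma^2$. By Cauchy--Schwarz, $M_2$ contributes at most $\Ex[\fn{SM_2}\fn{SM'}]+\fn{M_2}\fn{M'}\le2\gamma\fn{M'}$.

(b) The first three statements follow from (a) with both matrices equal to $P$. For the last, apply (a) to $(K-P^T)M=((SP)^TSP)^{-1}P^T(S^TS-I)(I-PP^T)M$.

(c) By the singular value decomposition, there is an orthonormal basis $(\alpha_i)$ for which the $G_{\alpha_i}$ are pairwise orthogonal. Let $r_i^2=\fn{G_{\alpha_i}}^2+\rho$, and let $M$ be the concatenation of the $G_{\alpha_i}/r_i$ with $r_i>0$. Then $\pn Mp\lesssim1$. A unit vector $\alpha=\sum c_i\alpha_i$ has $G_\alpha=MZ$ with $\|Z\|_2^2=\sum c_i^2r_i^2=\fn{G_\alpha}^2+\rho$. Apply (a) with $M'=M$.
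\end{proof}

\section{Coarse Approximation on the Boolean Cube}\label{sec:coarse}

In this section $T$ is PSD and $m$-level Toeplitz on $\{0,1\}^m$, and $T_k=\Phi\Phi^T$, where $\Phi$ has $k$ columns. Our goal is the following primitive.

\begin{lemma}[Coarse Approximation]\label{lem:coarse}
In $\poly(k,m)$ time one can compute a tractable distribution $p$ and a matrix $B=QCQ^T$, where $Q$ is the output of a sweep of width $k^2$, such that $\pn Qp\lesssim1$,
\[
\fn{T-B}\lesssim\eta,\qquad\text{and}\qquad\pn{(T-B)v}p\lesssim\eta\|v\|_2\quad\text{for all }v .
\]
\end{lemma}

Section \ref{sec:hyper} proves Theorem \ref{thm:hyper}. Section \ref{sec:sweep} defines a sweep, whose output is a tensor train with orthonormal columns. Sections \ref{sec:first} and \ref{sec:second} analyze the two sweeps that we need.

\subsection{The hypercontractive inequality.}\label{sec:hyper}

We use Bonami's two-point inequality \cite{Bon}: for $1\le r\le2$ and $|\xi|\le1$,
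\begin{equation}\label{eq:bonami}
\Big(\frac{(1+\xi)^r+(1-\xi)^r}2\Big)^{1/r}\ge\sqrt{1+(r-1)\xi^2}.
\end{equation}

\begin{claim}\label{clm:twopoint}
For $\xi,\zeta\in[-1,1]$,
\[
\big(1+\tfrac15\xi\zeta\big)^2\big(1+\xi^2\zeta^2+\tfrac12(\xi-\zeta)^2\big)\le\big(1+\tfrac45\xi^2\big)\big(1+\tfrac45\zeta^2\big).
\]
\end{claim}

\begin{proof}
Put $w=\xi\zeta$ and $\sigma=(\xi^2+\zeta^2)/2\ge|w|$. The claim reads
\[
(1+w/5)^2(1-w+w^2+\sigma)\le1+\tfrac85\sigma+\tfrac{16}{25}w^2 .
\]
Since $(1+w/5)^2\le\frac85$, it suffices to take $\sigma=|w|$. The right side is then $(1+\frac45|w|)^2$. For $w\ge0$, the square root of the left side is $(1+\frac w5)\sqrt{1+w^2}\le(1+\frac w5)(1+\frac w2)\le1+\frac45w$. For $w<0$, it is $(1-\frac{|w|}5)(1+|w|)\le1+\frac45|w|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hyper}]
By binary expansion, we may assume that the grid is $\{0,1\}^m$. Let $r=9/5$ and $\|u\|_\circ=2^{m/2}(\Ex_x|u(x)|^r)^{1/r}$, with $x$ uniform. This norm is dual to $\pn\cdot\unif$.

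For every $u:\{0,1\}^m\to\R$ we construct vectors $\phi_u(x)\in\R^{2^m}$ with first coordinate $1$. We require that the matrices $W_{u,v}(x,y)=u(x)v(y)\langle\phi_u(x),\phi_v(y)\rangle$ satisfy
\begin{equation}\label{eq:induct}
|\langle M,W_{u,v}\rangle|\le\fn M\|u\|_\circ\|v\|_\circ
\end{equation}
for all $u,v$ and all $m$-level Toeplitz $M$, symmetric or not. For $m=0$, take $\phi_u=1$.

For $m\ge1$, let $u_0,u_1$ be the restrictions of $u$ to the two values of the first bit. Write their norms as $a_0=a(1+\xi)$ and $a_1=a(1-\xi)$, with $\xi=0$ if $u=0$. Define
\[
\phi_u(i,x')=(1,\xi/\sqrt5)\otimes\phi_{u_i}(x').
\]
Let $b_0,b_1,b,\zeta$ be the corresponding quantities for $v$. The matrix $M$ has the block form $\left(\begin{smallmatrix}M_0&M_-\\M_+&M_0\end{smallmatrix}\right)$ with $(m-1)$-level Toeplitz blocks. By induction and Cauchy--Schwarz,
\begin{align*}
|\langle M,W_{u,v}\rangle|
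&\le(1+\tfrac15\xi\zeta)\big(\fn{M_0}(a_0b_0+a_1b_1)+\fn{M_-}a_0b_1+\fn{M_+}a_1b_0\big)\\
&\le(1+\tfrac15\xi\zeta)\fn M\big(\tfrac12(a_0b_0+a_1b_1)^2+a_0^2b_1^2+a_1^2b_0^2\big)^{1/2}\\
&=2ab\,\fn M(1+\tfrac15\xi\zeta)\big(1+\xi^2\zeta^2+\tfrac12(\xi-\zeta)^2\big)^{1/2}.
\end{align*}
By \eqref{eq:bonami}, $\|u\|_\circ=\sqrt2\,((a_0^r+a_1^r)/2)^{1/r}\ge\sqrt2\,a(1+\frac45\xi^2)^{1/2}$, and likewise for $v$. Claim \ref{clm:twopoint} now gives \eqref{eq:induct}.

Since the first coordinate of $\phi_u(x)$ is $1$, we have $W_{u,u}\succeq uu^T$. As $T$ is PSD,
\[
\langle g,u\rangle^2\le u^TTu\le\langle T,W_{u,u}\rangle\le\fn T\|u\|_\circ^2 .
\]
Maximizing over $\|u\|_\circ\le1$ completes the proof.
\end{proof}

\subsection{Sweeping over the bits.}\label{sec:sweep}

A \emph{sweep of width $\chi$} on a matrix $M$ starts with $Q_0=[1]$ and performs the following steps for $j=1,\dots,m$. All samples are fresh.
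\begin{enumerate}
\item Let $P_j=Q_{j-1}\otimes I_2$, and let $t\le2\chi$ be its number of columns. Define a distribution on prefixes by $\ell_j(a)=\|(P_j)_a\|_2^2/(2t)+2^{-j-1}$.
\item Draw $S\sim\ell_j$ and let $K=(SP_j)^+S$. Draw a sampler $\Psi_j$ for the columns of $M^{(j)}$. It is a Kronecker product of at most three independent sampling matrices, specified in each application.
\item Compute $Y_j=KM^{(j)}\Psi_j^T$. Let $Z_j$ hold its top $\min(\chi,t)$ left singular vectors, and set $Q_j=P_jZ_j$.
\end{enumerate}
The output is $Q_m$. Only the $Z_j$ are stored. Each $Q_j$ is a tensor train with orthonormal columns, so $\ell_j$ is tractable and the sweep takes $\poly(\chi,m,s)$ time. We have $\pn{P_j}{\ell_j}\le2\sqrt\chi$. Every vector in $\range(Q_j)$ has unfoldings of rank at most $\chi$ at all cuts up to $j$.

Complete $Z_j$ to an orthonormal basis of $\R^t$. For each added vector $c$, we say that $\alpha=P_jc$ is \emph{discarded} at step $j$. Each step discards at most $\chi$ vectors, and
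\begin{equation}\label{eq:chain}
I-Q_jQ_j^T\otimes I=\sum_{i\le j}\ \sum_{\alpha\text{ discarded at step }i}\alpha\alpha^T\otimes I
\end{equation}
is a sum of mutually orthogonal projections on $\R^{\{0,1\}^m}$. Note also that $P_jP_j^T\otimes I=Q_{j-1}Q_{j-1}^T\otimes I$.

\begin{claim}\label{clm:unfold}
Each $T^{(j)}$ is within Frobenius distance $(2k+1)\OPT$ of a matrix of rank at most $k^2$. Consequently, in a sweep of width $k^2$ on $A$, every discarded $\alpha=P_jc$ has $\|c^TY_j\|_2\lesssim\eta$.
\end{claim}

\begin{proof}
Let $L=T_k$, and obtain $L^\sharp$ by permuting the entries of $L$ as in \eqref{eq:swap}. This permutation fixes $T$, so $\fn{L-L^\sharp}\le2\OPT$. For a column index $y=(a',b')$,
\[
L^\sharp((a,b),y)=\langle\Phi_{(a,\bar b')},\Phi_{(a',\bar b)}\rangle .
\]
As a function of $a$, this lies in a space of dimension at most $k$ that depends on $y$ but not on $b$.

Fix $\xi>0$ and let $w_y=\|(L-L^\sharp)e_y\|_2+\xi$. Among the vectors $Le_y/w_y$, choose a basis of $\range(L)$ of maximal volume, with indices $y_i$. By Cramer's rule, $Le_y=\sum_ic_{yi}Le_{y_i}$ with $|c_{yi}|\le w_y/w_{y_i}$. Define $L'e_y=\sum_ic_{yi}L^\sharp e_{y_i}$. There are at most $k$ indices $y_i$, so $L'^{(j)}$ has rank at most $k^2$ and $\|(L-L')e_y\|_2\le kw_y$. Letting $\xi\to0$ proves the first statement.

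Hence $A^{(j)}$ is a matrix of rank at most $k^2$ plus a fixed matrix $M$ with $\fn M\lesssim\eta$. By Lemma \ref{lem:sample},
\[
\|c^TY_j\|_2\le\sigma_{k^2+1}(Y_j)\le2\fn{SM\Psi_j^T}\lesssim\eta.\qedhere
\]
\end{proof}

\subsection{First sweep: finding a sampling distribution.}\label{sec:first}

Run a sweep of width $k^2$ on $A$. The columns of $A^{(j)}$ are indexed by triples $(b,a',b')$, and we take
\[
\Psi_j=\Omega\otimes S'\otimes\Omega',\qquad\Omega,\Omega'\sim\unif,\quad S'\sim\ell_j .
\]
Denote the output by $Q^\circ$, and let $\Lambda_j=\fn{(I-Q_jQ_j^T\otimes I)\Phi}$.

\begin{lemma}\label{lem:first}
$\Lambda_m^2\lesssim\eta$.
\end{lemma}

\begin{proof}
Fix $j$, and write $P=P_j$ and $K'=(S'P)^+S'$. Every unit $\alpha$ satisfies $\Phi[\alpha]\Phi[\alpha]^T\preceq T[\alpha,\alpha]$ and
\begin{equation}\label{eq:compress}
\fn{T[\alpha,\alpha]}\le\fn{\Phi[\alpha]}^2+\eta .
\end{equation}
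Applying Theorem \ref{thm:hyper} to each column gives $\pn{\Phi[\alpha]}\unif^2\lesssim\fn{\Phi[\alpha]}^2+\eta$. Thus Lemma \ref{lem:sample}(c), with $\rho=\eta$, applies to $\alpha\mapsto\Phi[\alpha]$ on $\range(P)$, for both $\Omega$ and $\Omega'$.

Let $\alpha=Pc$ be discarded. Put $G=\Phi[\alpha]$, $G_1=\Phi[K^Tc]$ and $G_2=\Phi[K'^Tc]$. We have $\fn{K(A-T_k)^{(j)}\Psi_j^T}\lesssim\eta$, so Claim \ref{clm:unfold} gives $\|c^TKT_k^{(j)}\Psi_j^T\|_2\lesssim\eta$. This vector has one index for each of $\Omega,S',\Omega'$. Contract the middle index against $((S'P)^+)^Tc$, which has norm at most $2$. The result is
\begin{equation}\label{eq:pair}
\fn{\Omega G_1(\Omega'G_2)^T}\lesssim\eta .
\end{equation}
By Lemma \ref{lem:sample}(b), $(K-P^T)\Phi^{(j)}$ and $(K'-P^T)\Phi^{(j)}$ have Frobenius norm $\lesssim\gamma\Lambda_{j-1}$. These matrices are independent of $\Omega$ and $\Omega'$, so the bound persists after sampling their suffix index. Multiplying by $c^T$ then gives
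\begin{equation}\label{eq:regerr}
\fn{\Omega(G_1-G)}+\fn{\Omega'(G_2-G)}\lesssim\gamma\Lambda_{j-1}.
\end{equation}

Suppose that $\fn G^2>\eta$. By Lemma \ref{lem:sample}(c), the Gram matrices of $\Omega G$ and $\Omega'G$ differ from $G^TG$ by $\lesssim\gamma\fn G^2$. Since $\fn{G^TG}^2\ge\fn G^4/k$, we get $\fn{\Omega G},\fn{\Omega'G}\le2\fn G$ and
\[
\fn{\Omega G(\Omega'G)^T}^2=\langle(\Omega G)^T\Omega G,(\Omega'G)^T\Omega'G\rangle\ge\fn G^4/(2k).
\]
With \eqref{eq:pair} and \eqref{eq:regerr}, this yields $\fn G^2\lesssim\eta+\gamma\Lambda_{j-1}\fn G+\gamma^2\Lambda_{j-1}^2$. Therefore $\fn G^2\lesssim\eta+\gamma^2\Lambda_{j-1}^2$, which also holds when $\fn G^2\le\eta$.

Summing over the discarded vectors and using \eqref{eq:chain}, we have $\Lambda_j^2-\Lambda_{j-1}^2\lesssim\eta+\gamma^2\Lambda_{j-1}^2$. For large $s$, this gives $\Lambda_j^2\le(1+1/m)\Lambda_{j-1}^2+\poly(k,m)\eta$. The lemma follows since $\Lambda_0=0$.
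\end{proof}

Define the tractable distributions
\[
p_0=\frac1m\sum_{j=1}^m\ell_j\times\unif,\qquad\nu_j(b)=\sum_{a\in\{0,1\}^j}p_0(a,\bar b).
\]
The next lemma shows that $p_0$ is suitable for whole indices and $\nu_j$ for suffixes.

\begin{lemma}\label{lem:spread}
\begin{enumerate}
\item[(a)] For every $v$, $\pn{Tv}{p_0}\lesssim\|Tv\|_2+\eta\|v\|_2$.
\item[(b)] Let $\alpha\in\R^{\{0,1\}^j}$ be any unit vector, and let $u$ be a vector whose unfolding $u^{(j)}$ has rank at most $k^2$. Then $\pn{T[\alpha]u}{\nu_j}\lesssim(\fn{T[\alpha]}+\eta)\|u\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $g=Tv$. By Cauchy--Schwarz, $gg^T\preceq(v^TTv)T$. If $\alpha$ is discarded, then $\fn{T[\alpha,\alpha]}\lesssim\eta$ by \eqref{eq:compress} and Lemma \ref{lem:first}. Theorem \ref{thm:hyper} therefore gives
\[
\pn{g[\alpha]}\unif^2\lesssim\eta\,v^TTv\le(\|g\|_2+\eta\|v\|_2)^2 .
\]
By \eqref{eq:chain}, $g=Q^\circ Q^{\circ T}g+\sum_\alpha\alpha\otimes g[\alpha]$. We have $\pn{Q^\circ}{\ell_m}\lesssim1$, and $\pn\alpha{\ell_j}\lesssim1$ for $\alpha$ discarded at step $j$. Bound each term using (N1) and (N2).

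(b) By the singular value decomposition of $u^{(j)}$, it suffices to treat $u=\beta\otimes h$ with $\beta,h$ unit vectors. Let $\bar h(b)=h(\bar b)$ and $w=T(\alpha\otimes\bar h)=T[\alpha]^T\bar h$. Identity \eqref{eq:swap} and the symmetry of $T$ give
\[
(T[\alpha]u)(b)=\sum_{a,a',b'}\alpha(a)\beta(a')h(b')\,T((a,\bar b'),(a',\bar b))=\sum_{a'}\beta(a')\,w(a',\bar b).
\]
By Cauchy--Schwarz and (N4), $\pn{T[\alpha]u}{\nu_j}\le\pn w{p_0}$. By part (a), this is $\lesssim\|w\|_2+\eta\le\fn{T[\alpha]}+\eta$.
\end{proof}

\subsection{Second sweep: approximating the matrix.}\label{sec:second}

Run a new sweep of width $k^2$ on $A$, with
\[
\Psi_j=\Omega\otimes W,\qquad\Omega\sim\nu_j,\quad W\sim p_0 .
\]
In this subsection $P_j,Q_j,\ell_j$ and the discarded vectors refer to the new sweep. Let $Q=Q_m$ and $\Pi=QQ^T$.

\begin{lemma}\label{lem:second}
$\fn{(I-\Pi)T}\lesssim\eta$.
\end{lemma}

\begin{proof}
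Let $U$ hold orthonormal eigenvectors of $T$ for the eigenvalues greater than $\eta+2\Lambda_m^2$. There are at most $k$ of these, and $L=TUU^T$ satisfies $\fn{T-L}\lesssim\eta$. If there are none, we are done. Lemma \ref{lem:spread}(a) gives $\pn U{p_0}\lesssim1$.

The columns of $U$, scaled by the square roots of their eigenvalues, may be taken as columns of $\Phi$. Hence $\fn{(I-Q^\circ Q^{\circ T})U}^2\le1/2$. It follows that $\wt U=Q^\circ(U^TQ^\circ)^+$ satisfies $U^T\wt U=I$ and $\|\wt U\|_2\le\sqrt2$. For $L'=T\wt UU^T$ we get
\[
\fn{T-L'}=\fn{(T-L)(I-\wt UU^T)}\lesssim\eta .
\]

Fix $j$, write $P=P_j$, and put $G_\alpha=T[\alpha]\wt U$. Then $L'[\alpha]=G_\alpha U^T$, so $\fn{T[\alpha]}\lesssim\fn{G_\alpha}+\eta$ for unit $\alpha$. The columns of $\wt U$ lie in $\range(Q^\circ)$. Lemma \ref{lem:spread}(b) thus gives $\pn{G_\alpha}{\nu_j}\lesssim\fn{G_\alpha}+\eta$. Apply Lemma \ref{lem:sample}(c) to $\Omega$ with $\rho=\eta^2$ and take traces. Also apply Lemma \ref{lem:sample}(b) to $WU$. For all unit $\alpha\in\range(P)$, we obtain
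\begin{equation}\label{eq:lower}
\fn{T[\alpha]}\lesssim\fn{\Omega G_\alpha}+\eta\le2\fn{\Omega L'[\alpha]W^T}+\eta .
\end{equation}

Let $e_j=\fn{(I-Q_jQ_j^T\otimes I)T}$. The matrix
\[
KA^{(j)}-P^TL'^{(j)}=(K-P^T)A^{(j)}+P^T(A-L')^{(j)}
\]
has Frobenius norm $\lesssim\gamma e_{j-1}+\eta$. It is independent of $\Psi_j$, so the same bound holds after multiplication by $\Psi_j^T$. If $\alpha=Pc$ is discarded, Claim \ref{clm:unfold} now gives $\fn{\Omega L'[\alpha]W^T}\lesssim\gamma e_{j-1}+\eta$. By \eqref{eq:lower} and \eqref{eq:chain}, $e_j^2-e_{j-1}^2\lesssim\gamma^2e_{j-1}^2+\eta^2$. Conclude as in Lemma \ref{lem:first}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coarse}]
Let $p=\frac12p_0+\frac1{2m}\sum_j\ell_j\times\nu_j$. The term $j=m$ gives $\pn Qp\lesssim1$. Draw $S_1,S_2\sim p$, let $K_i=(S_iQ)^+S_i$, and set $C=K_1AK_2^T$. Since $K_iQ=I$,
\[
\fn{C-Q^TAQ}=\fn{K_1(A-\Pi A\Pi)K_2^T}\lesssim\fn{A-\Pi A\Pi}\lesssim\eta
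\]
by Lemma \ref{lem:second}. Thus $\fn{T-B}\lesssim\eta$. For a unit vector $v$, write
\[
(T-B)v=\Pi(T-B)v+(I-\Pi)T(I-\Pi)v+(I-\Pi)T\Pi v .
\]
The first term lies in $\range(Q)$ and has length $\lesssim\eta$, so its spread norm is $\lesssim\eta$. For the second, $g=T(I-\Pi)v$ has length $\lesssim\eta$. Hence $\pn{\Pi g}p\lesssim\eta$, and $\pn gp\lesssim\eta$ by Lemma \ref{lem:spread}(a). The third term is $\sum_\alpha\alpha\otimes T[\alpha]\Pi v$, summed over the discarded vectors. Each of these has $\fn{T[\alpha]}\lesssim\eta$, and all unfoldings of $\Pi v$ have rank at most $k^2$. Lemma \ref{lem:spread}(b), (N1) and (N2) bound each summand by $\lesssim\eta$.
\end{proof}

\section{Sublinear Time Algorithms for Multilevel Toeplitz Matrices}

We return to a general grid. Sections \ref{sec:cover} and \ref{sec:regress} reduce Theorems \ref{thm:main} and \ref{thm:explicit} to finding a few additional basis vectors. Sections \ref{sec:main} and \ref{sec:explicit} construct them, and Section \ref{sec:structured} proves Theorem \ref{thm:structured}. The polynomial hidden by $\lesssim$ may now also depend on $1/\eps$ and $2^{n_0}$.

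\subsection{Reduction to the Cube.}\label{sec:cover}

For a side $d$, let $h$ be the power of two with $h\le d<2h$. Encode the coordinate by bits with weights $h/2,\dots,2,1$, preceded by an \emph{extra bit} of weight $d-h$ if $d\ne h$. Doing this level by level gives a linear map $\pi$ from $\{0,1\}^m$ onto $\mathcal G$, with $m\le2\log_2N$. A point $x$ has $\mu(x)\le2^{n_0}$ preimages, which are easily listed.

Let $(Jv)(z)=v(\pi z)$, and let $\Delta$ be diagonal with entries $\mu(\pi z)^{-1/2}$. Then $\Delta J$ has orthonormal columns. For $M\in\{T,E,A\}$, define
\[
M'=JMJ^T,\qquad\wh M=\Delta M'\Delta .
\]
The matrix $T'$ is PSD and Toeplitz on the cube, and the pair $(T',E')$ has error parameter at most $2^{n_0}\eta$. The pair $(\wh T,\wh E)$ is an isometric copy of $(T,E)$. It suffices to approximate $\wh T$ by some $\wh X\wh X^T$. Indeed, $X=(\Delta J)^T\wh X$ then has no larger error, and each row of $X$ combines at most $2^{n_0}$ rows of $\wh X$.

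Apply Lemma \ref{lem:coarse} to $A'$, obtaining $p$ and $B=QCQ^T$. Put
\[
V_0=\Delta Q,\qquad R=T'-B,\qquad D=\wh A-V_0CV_0^T=\Delta R\Delta+\wh E .
\]
We can query $D$, and $\fn D\lesssim\eta$. Also $\pn{V_0}p\lesssim1$ and $\sigma_{\min}(V_0)\ge2^{-n_0/2}$.

For the analysis, let $U$ now hold those of the top $k$ eigenvectors of $\wh T$ whose eigenvalues exceed $\eps\eta/\sqrt k$. Let $L=\wh TUU^T$ and $H=\Delta R\Delta U=DU-\wh EU$. Then
\begin{equation}\label{eq:UH}
\fn{\wh T-L}\le\OPT+\eps\eta,\qquad\pn Hp\lesssim\eta,\qquad\pn Up\lesssim1 .
\end{equation}
The first two bounds follow from the definitions and Lemma \ref{lem:coarse}. For the third, a column $u$ with eigenvalue $\lambda$ satisfies $\lambda u=V_0y+\Delta R\Delta u$ for some $y$. Here $\|y\|_2\lesssim\|V_0y\|_2\lesssim\lambda+\eta$, so $\lambda\pn up\lesssim\lambda+\eta\lesssim\lambda$.

\subsection{Rank-Constrained Regression.}\label{sec:regress}

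\begin{lemma}\label{lem:regress}
Suppose we are given $\kappa\ge1$, a tractable distribution $p'$, and access to the rows of a matrix $F$ with at most $\kappa$ columns. Assume that $\pn{[V_0\ F]}{p'}\le\kappa$ and that some unknown $Z$ satisfies
\[
\fn Z\le\kappa\eta,\qquad\fn{H-FZ}\le\fn E+2\eps\eta .
\]
With $\poly(k,m,1/\eps,2^{n_0},\kappa)$ operations, queries and row evaluations, we can find a matrix $\Theta$ with $k$ columns such that $\wh X=[V_0\ F]\Theta$ satisfies
\[
\fn{\wh T-\wh X\wh X^T}\le\OPT+(2+\sqrt2)\fn E+O(\eps\eta).
\]
\end{lemma}

\begin{proof}
Here $\lesssim$ may depend on $\kappa$, and we choose a new sample size. To avoid ill-conditioning, add one new row index for each column of $F$, and set
\[
V=\begin{pmatrix}V_0&F\\0&(\eps/\kappa)I\end{pmatrix}.
\]
Extend $\wh A$, $\wh T$, $L$ and $U$ by zeros. For $w=V\binom yz$, we have $\|z\|_2\le(\kappa/\eps)\|w\|_2$ and $\|V_0y\|_2\le\|w\|_2+\kappa\|z\|_2$. Thus $1/\sigma_{\min}(V)\lesssim1$. Let $p^+$ be the even mixture of $p'$ and the uniform distribution on the new indices. By (N1), an orthonormal basis of $\range(V)$ has spread norm $\lesssim1$ under $p^+$.

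Let $\Pi$ be the orthogonal projection onto $\range(V)$. We have
\[
\wh TU-V\binom{CV_0^TU}{Z}=\binom{H-FZ}{-(\eps/\kappa)Z},
\]
so $\fn{(I-\Pi)L}\le\fn E+3\eps\eta$. Since $\fn{L-\Pi L\Pi}\le\sqrt2\fn{(I-\Pi)L}$,
\begin{equation}\label{eq:bench}
\fn{\wh A-\Pi L\Pi}\le\OPT+(1+\sqrt2)\fn E+O(\eps\eta).
\end{equation}

Draw $S_1,S_2\sim p^+$ and compute $C_1=(S_1V)^+S_1\wh AS_2^T((S_2V)^+)^T$. Writing $\Pi_i=V(S_iV)^+S_i$, we have
\[
VC_1V^T-\Pi\wh A\Pi=(\Pi_1-\Pi)\wh A\Pi_2^T+\Pi\wh A(\Pi_2-\Pi)^T .
\]
Let $e=\fn{\wh A-\Pi\wh A\Pi}$. Lemma \ref{lem:sample}(b) gives $\fn{\wh A(\Pi_2-\Pi)^T}\lesssim\gamma e$, and hence $\fn{(I-\Pi)\wh A\Pi_2^T}\le2e$. Applying it again, conditioned on $S_2$, gives $\fn{VC_1V^T-\Pi\wh A\Pi}\le\eps e$.

Let $C_2=\Theta\Theta^T$ minimize $\fn{S_1V(C_2-C_1)(S_1V)^T}$ over PSD matrices of rank at most $k$. To find it, put $G=((S_1V)^TS_1V)^{1/2}$. Then $GC_2G$ is obtained from the symmetric part of $GC_1G$ by keeping up to $k$ of its largest positive eigenvalues. The matrix $S_1$ preserves lengths in $\range(V)$ within $1\pm O(\eps)$, and $\Pi L\Pi$ corresponds to a feasible choice. Therefore
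\[
\fn{V(C_2-C_1)V^T}\le(1+O(\eps))\fn{\Pi L\Pi-VC_1V^T},
\]
and so $\fn{VC_2V^T-\Pi\wh A\Pi}\le(1+O(\eps))\fn{\Pi L\Pi-\Pi\wh A\Pi}+O(\eps)e$. By Pythagoras,
\[
\fn{\wh A-VC_2V^T}\le(1+O(\eps))\fn{\wh A-\Pi L\Pi}.
\]
Delete the new indices, apply \eqref{eq:bench}, and add $\fn{\wh A-\wh T}=\fn E$.
\end{proof}

Since $2+\sqrt2<4$, this bound implies \eqref{eq:main} after dividing $\eps$ by an absolute constant.

\subsection{Any Number of Levels.}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Draw $W\sim p$ and let $M=DW^T$. By Lemma \ref{lem:sample}(a) and \eqref{eq:UH},
\[
\fn M\lesssim\eta,\qquad\fn{WU}\lesssim1,\qquad\fn{MWU-DU}\lesssim\gamma\eta .
\]
For large $s$, it follows that $\fn{H-MWU}\le\fn E+\eps\eta$.

Draw $s$ fresh points from $p$, and let $\tau$ be the largest value of $\|M_x\|_2/\sqrt{p(x)}$ among them. Bounding the maximum of the squares by their sum gives $\tau^2\lesssim s\eta^2$. Let $\mathcal B=\{x:\|M_x\|_2>\tau\sqrt{p(x)}\}$. One further sample strictly exceeds all $s$ values with probability at most $1/(s+1)$. Thus $\Ex\,p(\mathcal B)\le1/(s+1)$. By (N3), the rows of $H$ in $\mathcal B$ have Frobenius norm $\lesssim\gamma\eta$, which is at most $\eps\eta$ for large $s$.

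Obtain $F$ from $M$ by setting the rows in $\mathcal B$ to zero and dividing by $\tau$. If $\tau=0$, all remaining rows vanish and we take $F=0$. Then $\pn Fp\le1$. With $Z=\tau WU$, the product $FZ$ vanishes on $\mathcal B$ and equals $MWU$ elsewhere. Hence
\[
\fn{H-FZ}\le\fn E+2\eps\eta,\qquad\fn Z\lesssim\sqrt s\,\eta .
\]
Lemma \ref{lem:regress} applies with $p'=p$ and a known polynomial $\kappa$. The description consists of $Q,C,p,W,\tau$ and $\Theta$. Row $z$ of $F$ is determined by these and by $s$ entries of row $\pi z$ of $A$, in columns fixed by $W$.
\end{proof}

\subsection{Self-Contained Output.}\label{sec:explicit}

With few levels, the columns of $H$ are themselves compressible. Let $\Gamma=(18\log_2 2N)^n$.

\begin{claim}\label{clm:nuclear}
For $\|v\|_2\le1$ and every cut $j$, $\|(\Delta Rv)^{(j)}\|_*\lesssim\Gamma\eta$.
\end{claim}

\begin{proof}
First let $M$ be any multilevel Toeplitz matrix whose sides $d'_i$ are powers of two, indexed in binary. We show that
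\begin{equation}\label{eq:nuc}
\|(Mv)^{(j)}\|_*\le\prod_i(3\log_2 2d'_i)\,\fn M\|v\|_2 .
\end{equation}
Classify the differences $t$ by recording, for each $i$, whether $t_i\ge0$ and the least power of two $r_i\ge d'_i-|t_i|$. There are at most $\prod_i2\log_2 2d'_i$ classes. Let $f$ be the symbol restricted to one class. Each of its differences occurs at least $\prod_i(r_i/2)$ times in $M$. All occurrences lie in rows of one subcube $\mathcal I$ of size $\prod_ir_i$. The class contributes to $Mv$ the vector
\[
\mathbf 1_{\mathcal I}(x)\int_{\omega}\wh f(\omega)\wh v(\omega)e^{2\pi\mathrm i\langle\omega,x\rangle}\,d\omega ,
\]
where the integral is over the unit torus and the hats denote Fourier series. Each vector $\mathbf 1_{\mathcal I}(x)e^{2\pi\mathrm i\langle\omega,x\rangle}$ is a product over bits, so its unfoldings have nuclear norm $\sqrt{|\mathcal I|}$. By Cauchy--Schwarz and Parseval, the contribution has nuclear norm at most $\sqrt{|\mathcal I|}\,\|f\|_2\|v\|_2\le(\prod_i\sqrt2)\fn M\|v\|_2$. Summing over classes proves \eqref{eq:nuc}.

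Treat each extra bit as a level of side $2$. Then $T'$ is Toeplitz on a grid with power-of-two sides. For this grid and for its suffix grids, the product in \eqref{eq:nuc} is at most $\Gamma$. By \eqref{eq:chain} for the sweep that produced $Q$,
\[
Rv=QQ^TRv+\sum_\alpha\alpha\otimes T'[\alpha]v,\qquad\fn{T'[\alpha]}\le\fn R\lesssim\eta .
\]
At cut $j$, the first term and the terms discarded at steps $i\ge j$ have rank at most $k^2$. Their nuclear norms are therefore $\lesssim\eta$. For $\alpha$ discarded at a step $i<j$, split $T'[\alpha]$ into square blocks $M_{a'}$ according to the first $i$ column bits. These blocks are Toeplitz on the suffix grid, and $T'[\alpha]v=\sum_{a'}M_{a'}v(a',\cdot)$. By \eqref{eq:nuc} and Cauchy--Schwarz, this term has nuclear norm at most $\Gamma\fn{T'[\alpha]}$.

Finally, the diagonal of $\Delta$ is a product over levels, and the cut splits at most one level. Given the extra bit of that level, its factor is a threshold function of the number encoded by the other bits. It is therefore constant in the suffix for all but two prefixes of that level. So the unfolded diagonal is a sum of three outer products of vectors with entries in $[0,1]$. Multiplication by $\Delta$ thus increases the nuclear norm by a factor of at most $3$.
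\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Run a sweep of width $\chi$ on $D$, with $\Psi_j\sim p^\flat\times p$, where $p^\flat$ is the suffix marginal of $p$ at cut $j$. Let $F$ be the output. The factors hidden by $\lesssim$ below do not depend on $\chi$.

Put $G=HU^T$. By Claim \ref{clm:nuclear}, $\|G^{(j)}\|_*\lesssim\Gamma\eta$. By (N2), (N4) and \eqref{eq:UH},
\[
\pn{(G^{(j)})^T}{p^\flat\times p}\le\pn Hp\pn Up\lesssim\eta .
\]
Let $G_j=P_j^TG^{(j)}$. By \eqref{eq:chain},
\begin{equation}\label{eq:tele}
\langle(I-FF^T)G,D\rangle=\sum_j\big\langle G_j,(I-Z_jZ_j^T)P_j^TD^{(j)}\big\rangle .
\end{equation}
Lemma \ref{lem:sample} gives $\fn{G_j\Psi_j^T}\lesssim\eta$, as well as
\[
\fn{G_j(\Psi_j^T\Psi_j-I)(P_j^TD^{(j)})^T}\lesssim\gamma\eta^2,\qquad
\fn{Y_j-P_j^TD^{(j)}\Psi_j^T}\lesssim\poly(\chi)\gamma\eta .
\]
Hence the $j$th term of \eqref{eq:tele} differs from $\langle G_j\Psi_j^T,(I-Z_jZ_j^T)Y_j\rangle$ by $\lesssim\poly(\chi)\gamma\eta^2$.

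Applying Lemma \ref{lem:sample}(a) to each right singular vector of $G_j$ shows that $\Ex\|G_j\Psi_j^T\|_*\le\|G_j\|_*$. Also $\fn{Y_j}\le2\fn{SD^{(j)}\Psi_j^T}\lesssim\eta$. Therefore
\[
|\langle G_j\Psi_j^T,(I-Z_jZ_j^T)Y_j\rangle|\le\|G_j\Psi_j^T\|_*\,\sigma_{\chi+1}(Y_j)\lesssim\Gamma\eta^2/\sqrt\chi .
\]
Choose first $\chi$ and then $s$, both polynomial in $k$, $1/\eps$ and $\Gamma$, so that \eqref{eq:tele} is at most $\eps^2\eta^2$.

Let $e=\fn{(I-FF^T)H}$. Since $H=DU-\wh EU$,
\[
e^2=\langle(I-FF^T)G,D\rangle-\langle(I-FF^T)H,\wh EU\rangle\le\eps^2\eta^2+e\fn E .
\]
Thus $e\le\fn E+\eps\eta$. Apply Lemma \ref{lem:regress} with $Z=F^TH$ and $p'=(p+\ell_m)/2$, where $\ell_m$ comes from this sweep. The rows of $[V_0\ F]$ can be computed without queries.
\end{proof}

\subsection{Toeplitz Output.}\label{sec:structured}

We use the block Vandermonde decomposition, as stated in \cite[Lemma 2]{YXS}. Every PSD block Toeplitz matrix with $d$ block rows is a finite sum $\sum_\omega v(\omega)v(\omega)^*\otimes M_\omega$, where $\omega\in\R/\mathbb Z$, $v(\omega)=(e^{2\pi\mathrm i\omega x})_{x\in[d]}$, and each $M_\omega$ is Hermitian PSD.

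\begin{proof}[Proof of Theorem \ref{thm:structured}]
Constants in this proof may depend on $n$. View $T'$ as a Toeplitz matrix with at most $2n$ levels and power-of-two sides. Theorem \ref{thm:explicit} with $\eps=1/2$ gives $X$ with $\fn{T'-XX^T}=O(\eta)$. By its construction, $X$ is a tensor train of width $w=\poly(k,\log N)$.

\smallskip
\noindent\textbf{Listing frequencies.}
Fix a level $i$ of $\mathcal G$, with $d$ and $h$ as in Section \ref{sec:cover}. For a setting $z$ of its bits, let $x(z)\in[d]$ be the encoded coordinate. For $c\in[h]$, let $\varphi_c(z)=h^{-1/2}e^{2\pi\mathrm icx(z)/h}$, except that $\varphi_c(z)=0$ when the extra bit is $1$. These vectors are orthonormal.

Multiply the factors of $X$ that belong to this level. Let $\mathcal U$ be the complex span of the entries of this product, viewed as functions of $z$. Then $\dim\mathcal U\le w^2$, and $(\psi\otimes I)^*X=0$ for all $\psi\perp\mathcal U$, where $\psi$ acts on level $i$. Let $\Pi_{\mathcal U}$ be the orthogonal projection onto $\mathcal U$, and define
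\[
\mathcal L_i=\{c\in[h]:\|\Pi_{\mathcal U}\varphi_c\|_2\ge1/10\}.
\]
This list has at most $100w^2$ elements. The sum of $\varphi_c\varphi_c^*$ over a residue class modulo $2^j$ is a tensor product of one-bit operators. Hence the total of $\|\Pi_{\mathcal U}\varphi_c\|_2^2$ over that class can be computed by tensor-train contractions. For each $j$, at most $100w^2$ classes have total at least $1/100$. Refining only these classes finds $\mathcal L_i$ in polynomial time.

\smallskip
\noindent\textbf{Unlisted frequencies.}
Apply the block Vandermonde decomposition to level $i$ of $T$ and pull it back to the cube. This gives $T'=\sum_\omega v_\omega v_\omega^*\otimes M_\omega$, with $v_\omega(z)=e^{2\pi\mathrm i\omega x(z)}$ and $M_\omega\succeq0$. Assign each $\omega$ to a nearest point $c/h$ on the circle. Let $\bar M_c$ be the sum of the $M_\omega$ assigned to $c$.

For $c\notin\mathcal L_i$, put $\psi_c=(I-\Pi_{\mathcal U})\varphi_c$. If $\omega$ is assigned to $c$, then $|\langle\varphi_c,v_\omega\rangle|\ge\frac2\pi\sqrt h$ and $\|v_\omega\|_2\le\sqrt{2h}$. Thus $|\langle\psi_c,v_\omega\rangle|^2\ge h/5$, and
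\[
\tfrac h5\bar M_c\preceq(\psi_c\otimes I)^*T'(\psi_c\otimes I)=(\psi_c\otimes I)^*(T'-XX^T)(\psi_c\otimes I).
\]
The $\psi_c$ are images of orthonormal vectors under one projection. Therefore
\[
\sum_{c\notin\mathcal L_i}h^2\fn{\bar M_c}^2\le25\fn{T'-XX^T}^2=O(\eta^2).
\]
Let $T_{\rm far}$ be the part of the decomposition assigned to unlisted points. If $\omega,\omega'$ are assigned to $c,c'$ at cyclic distance $r$, a geometric sum gives $|\langle v_\omega,v_{\omega'}\rangle|=O(h/(1+r))$. Since $\tr(M_\omega M_{\omega'})\ge0$ and $\sum_r(1+r)^{-2}$ converges,
\[
\fn{T_{\rm far}}^2\le\sum_{c,c'\notin\mathcal L_i}\frac{O(h^2)\fn{\bar M_c}\fn{\bar M_{c'}}}{(1+\mathrm{dist}(c,c'))^2}=O(\eta^2).
\]

\smallskip
\noindent\textbf{Listed frequencies.}
Let $\mathcal F_i$ be the span of the functions $t^le^{\pm2\pi\mathrm ict/h}$ with $c\in\mathcal L_i$ and $0\le l\le g$. This space is invariant under shifts, reflection and conjugation. If $\omega$ is assigned to $c$ and $|t|<d$, then $|2\pi(\omega-c/h)t|\le2\pi$ for a suitable representative of $\omega$. By Taylor expansion, $g=O(\log(N/\delta))$ suffices to approximate $e^{2\pi\mathrm i\omega t}$ from $\mathcal F_i$ within $\delta'=\delta/(2nN^2)$, whenever $c\in\mathcal L_i$. Replacing all these exponentials changes $T'$ in Frobenius norm by at most
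\[
2h\delta'\sum_\omega\tr M_\omega\le2\delta'\tr T'\le\delta\fn T/n .
\]
Let $\mathcal P_i$ act on the pair $(z,z')$ of level-$i$ indices as the orthogonal projection onto $\{f(x(z)-x(z')):f\in\mathcal F_i\}$. We have shown that $\fn{T'-\mathcal P_iT'}\le O(\eta)+\delta\fn T/n$.

\smallskip
\noindent\textbf{Combining the levels.}
The $\mathcal P_i$ act on different tensor factors. Their product $\mathcal P$ is the orthogonal projection onto the matrices $J\wt TJ^T$, where $\wt T$ is $n$-level Toeplitz with symbol in $\bigotimes_i\mathcal F_i$. Output the $\wt T$ with $J\wt TJ^T=\mathcal P(XX^T)$. It is real and symmetric because the range of $\mathcal P$ is closed under conjugation and transposition. By shift invariance, its rank is at most $\prod_i\dim\mathcal F_i=\poly(k,\log(N/\delta))$. Moreover,
\[
\fn{T-\wt T}\le\fn{T'-\mathcal P(XX^T)}\le\sum_i\fn{T'-\mathcal P_iT'}+\fn{T'-XX^T}\le O(\eta)+\delta\fn T .
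\]
By the binomial theorem, products of the functions spanning the $\mathcal F_i$ give tensor trains of width $g+1$ in the pairs of row and column bits. The normal equations for $\mathcal P(XX^T)$ can therefore be formed and solved in polynomial time.
\end{proof}

\end{document}
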